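# One Line Suffices: An Elementary Proof of the Unified Risk Bound in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulynych et al. (2025) showed that, under $f$-differential privacy, singling-out, attribute inference, and data reconstruction attacks all obey $\mathsf{succ}\le 1-f(\mathsf{base})$. We prove this theorem at full strength with a linear argument. We replace the privacy curve by the line that touches it at the baseline, and then evaluate one expectation by conditioning in two ways. The proof starts from the definitions and uses no auxiliary lemma, event characterization of $f$-DP, post-processing theorem, or appeal to Jensen's inequality. The same calculation gives the total-variation bound and identifies the cases of equality. We also show that its one use of convexity cannot be removed.

## 1 Introduction

> $$\mathsf{succ}=\mathbb E\,q(z,y)\ \underset{\text{fix } z}{\le}\ \delta+\lambda\,\mathbb E\,q(z,y^\circ)\ \underset{\text{fix } y^\circ}{\le}\ \delta+\lambda\cdot\mathsf{base}=1-f(\mathsf{base}).$$
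>
> **Figure 1: The proof at a glance.** The score $q$ compares the target $z$ with a guess. The attack guesses $y$ from the real release, and $y^\circ$ from a decoy release independent of $z$. The line $\delta+\lambda\alpha$ lies above $1-f(\alpha)$ and touches it at the baseline.

A guarantee of differential privacy (DP) is easier to act on once it has been translated into the probability that an attack succeeds. Kulynych et al. (2025) gave one translation for three kinds of attack: if blind guessing succeeds with probability at most $b$, then guessing from an $f$-DP release succeeds with probability at most $1-f(b)$.

Their proof applies the non-linear function $f$ at a different point for each possible target, and then moves averages and suprema through it. We observe that the relevant part of $f$ can be selected before looking at the attack. It is a single line, determined by the baseline, and averages pass through a line without further argument.

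For instance, take the Gaussian mechanism with noise standard deviation equal to its sensitivity, and a baseline of $1\%$. The line is approximately $0.030+6.2\alpha$. The resulting bound of about $9.2\%$ is exactly the $f$-DP bound, and the rest of the curve plays no role.

Our contributions are:

- A self-contained linear proof of the unified bound, for every prior, every $[0,1]$-valued score, randomized attacks, and both neighbourhood relations.
- A necessary and sufficient condition for equality, read off from the proof.
- An example showing that every proof must use convexity.

The tools are classical, and the published proof is not long. Section 4.1 states what is saved, and Section 5 credits the ingredients.

## 2 Background

A dataset is a finite multiset of records from $\mathbb D$, and $S\cup\{z\}$ adds one copy of $z$ to $S$. A mechanism $M$ maps datasets to random outputs in $\Theta$. We write $S\simeq S'$ if the datasets differ by inserting or deleting a record (*add-remove*) or, alternatively, by substituting a record (*replace-one*). All maps are assumed measurable.

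**Tests.** A test of $S$ against $S'$ is a function $\phi:\Theta\to[0,1]$. Its false and true positive rates are $\mathrm{FPR}=\mathbb E\,\phi(M(S))$ and $\mathrm{TPR}=\mathbb E\,\phi(M(S'))$.

**Differential privacy.** Let $f:[0,1]\to[0,1]$ be convex, continuous, and non-increasing, with $f(\alpha)\le1-\alpha$. A mechanism is $f$-DP (Dong et al., 2022) if, for all $S\simeq S'$ and all $\alpha$, every test with $\mathrm{FPR}\le\alpha$ has $1-\mathrm{TPR}\ge f(\alpha)$. In other words, every test satisfies

$$\mathrm{TPR}\le 1-f(\mathrm{FPR}).\tag{1}$$

This holds automatically for $S=S'$, so we may allow a record to be substituted by itself.

A mechanism is *$\eta$-TV private* if $\Pr[M(S')\in E]\le\eta+\Pr[M(S)\in E]$ for all events $E$ and all $S\simeq S'$.

## 3 Bounding Privacy Risks with a Line

### 3.1 Threat Model

We use the strong adversary of Balle et al. (2022) and Kulynych et al. (2025). It knows $M$, a partial dataset $\bar S$, and the prior $P$ of the target record. Its attack is a possibly randomized map $\mathcal A:\Theta\to\mathbb Y$ into a space of guesses. The experiment is

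$$z\sim P,\qquad y\sim\mathcal A(M(\bar S\cup\{z\})).$$

### 3.2 Notions of Risk

Given a score $q:\mathbb D\times\mathbb Y\to[0,1]$, define

$$\mathsf{succ}\triangleq\mathbb E\,q(z,y),\qquad \mathsf{base}\triangleq\sup_{v\in\mathbb Y}\mathbb E_{z\sim P}\,q(z,v).$$

The three risks of Kulynych et al., together with their baselines, are the following instances.

**Singling out (SPSO).** The prior is supported on a finite candidate set, and a weight $w\in[0,1]$ is given. The space $\mathbb Y$ is any family of predicates $p:\mathbb D\to\{0,1\}$ that vanish on $\bar S$ and have $\mathbb E_P[p]\le w$. The score is $q(z,p)=p(z)$.

**Reconstruction (SRR).** A loss $\ell:\mathbb D\times\mathbb D\to\mathbb R$ and a threshold $\gamma$ are given. Here $\mathbb Y=\mathbb D$ and $q(z,\hat z)=\mathbf 1[\ell(z,\hat z)\le\gamma]$.

**Attribute inference (SAI).** An attribute map $a:\mathbb D\to\{1,\dots,k\}$ is given. Here $\mathbb Y=\{1,\dots,k\}$ and $q(z,\hat a)=\mathbf 1[a(z)=\hat a]$.

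### 3.3 Main Results

We state the bound for a general score, so that one proof covers all three risks.

**Theorem 3.1** (Kulynych et al., 2025). *Let $M$ be $f$-DP under the add-remove or the replace-one relation. For every $\bar S$, $P$, $\mathcal A$, and $q$ as above, and in particular for SPSO, SRR, and SAI,*

$$\mathsf{succ}\le1-f(\mathsf{base}).$$

The three instances make up their main theorem. The case $\mathbb Y=\Theta$ with the identity attack is their general Lemma 3.1. The proof is the chain in Figure 1, and Appendix A.1 gives it in full.

**Advantage.** Subtracting the baseline gives their bound $\mathsf{succ}-\mathsf{base}\le1-f(\mathsf{base})-\mathsf{base}$. A line of slope one gives their baseline-independent result, with no conversion to $f$-DP.

**Theorem 3.2** (Kulynych et al., 2025). *If $M$ is $\eta$-TV private under either relation, then $\mathsf{succ}-\mathsf{base}\le\eta$.*

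### 3.4 Discussion of the Theoretical Results

**When equality holds.** Kulynych et al. ask in which settings their bound is attained. It suffices to inspect our two inequalities. Let $\alpha_z$ and $s_z$ be the expected scores of the decoy guess and the real guess when the target is $z$. Let $\delta+\lambda\alpha$ be the line constructed in Appendix A.1.

**Proposition 3.1.** *Let $b=\mathsf{base}>0$. Equality holds in Theorem 3.1 if and only if both of the following hold:*

1. *$s_z=\delta+\lambda\alpha_z$ for $P$-almost every $z$.*
2. *Either $\lambda=0$, or the decoy guess almost surely attains the supremum defining $\mathsf{base}$.*

*For strictly convex $f$, equality holds if and only if $(\alpha_z,s_z)=(b,1-f(b))$ for almost every $z$.*

Thus, under a strictly convex curve, an extremal attack must perform equally well on almost all targets. Section 4.2 gives such an attack.

**Convexity cannot be avoided.** One could hope for an even more direct reduction: find a pair of neighbours and a test with $\mathrm{FPR}\le\mathsf{base}$ and $\mathrm{TPR}\ge\mathsf{succ}$, and apply the definition. Such a test need not exist.

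**Proposition 3.2.** *There are a mechanism and a binary attribute inference attack with $\mathsf{base}=1/2$ and $\mathsf{succ}=7/8$ for which every test between add-remove neighbours with $\mathrm{FPR}\le1/2$ has $\mathrm{TPR}\le5/6$. Consequently, Theorem 3.1 fails if convexity alone is dropped from the conditions on $f$.*

## 4 Evaluation

### 4.1 Comparison of Proofs

The table lists the steps of the published proof and what becomes of each.

| Step in Kulynych et al. (2025) | In this proof |
|---|---|
| Event form of $f$-DP (easy direction of Lemma 2.1) | Not used |
| Post-processing, once for the score and once for the attack | Not used, as the scored attack is already a test |
| Jensen's inequality (Lemma C.1) and moving a supremum inside $f$ (Lemma C.2) | Both replaced by one line at the baseline |
| Intermediate non-linear bound, in one version per relation (Lemma C.3) | Not used |
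| Conversion from TV privacy to $f$-DP and back (Lemma C.4) | Replaced by taking slope one |

The fairest competitor is that proof with its lemmas merged. Writing $g=1-f$, it reads

$$\mathsf{succ}\le\mathbb E\,g(\alpha_z)\le g(\mathbb E\,\alpha_z)\le g(\mathsf{base}).$$

The middle step is Jensen's inequality. Its usual proof constructs a supporting line at the attack-dependent point $\mathbb E\,\alpha_z$, averages, and returns to the curve. The last step then moves along the curve to the baseline. Placing the line at the baseline from the start removes this intermediate point, and leaves two inequalities in place of three.

Against this merged version the gain is modest: if Jensen's inequality is granted for free, the two arguments have similar length. Starting from the definitions, ours is the shorter, and Proposition 3.2 shows that the remaining convexity step cannot be eliminated.

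### 4.2 Case Study: Randomized Response

Call $f$ *symmetric* if $f(x)=\inf\{\alpha:f(\alpha)\le x\}$ for all $x$. The Gaussian and $(\varepsilon,\delta)$-DP curves are symmetric. Randomized response treats all targets alike, so Proposition 3.1 suggests it as an extremal mechanism.

**Proposition 4.1.** *For every symmetric $f$ and every $k\ge2$, there is an add-remove $f$-DP mechanism that admits SPSO, SRR, and SAI attacks with $\mathsf{base}=1/k$ and $\mathsf{succ}=1-f(1/k)$.*

These are non-trivial equality cases of the kind conjectured by Kulynych et al. We include them as an illustration and claim no priority for tightness. The statement concerns add-remove neighbours only. For replace-one neighbours, Swanberg et al. (2025) obtain sharper bounds.

## 5 Related Work

Balle et al. (2022) introduced reconstruction robustness and bounded it by comparison with a reference run that does not depend on the target. Our decoy is this device. It is also the auxiliary output distribution in the meta-converse of Polyanskiy et al. (2010). Cohen and Nissim (2020) proved a linear bound on singling out under $(\varepsilon,\delta)$-DP.

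Hayes et al. (2023) bounded reconstruction by a blow-up function. From their result, Kaissis et al. (2023) deduced both $1-f(b)$ and $e^\varepsilon b+\delta$ as bounds on reconstruction success. Kulynych et al. (2025) established the unified theorem proved here. Margaryan and Gupta (2026) use per-record tests and Jensen's inequality for Gaussian output perturbation. Che et al. (2026) study tight bounds for memorization and extraction under add-remove neighbours and symmetric $f$. Like us, they read (1) directly from the definition.

The correspondence between supporting lines of $f$ and $(\varepsilon,\delta)$ guarantees is the primal-dual view of Dong et al. (2022). Swanberg et al. (2025) use it to extend their attack bounds to $f$-DP. Kulynych and Asoodeh (2026) develop the same duality for integral probability boundaries, and also recover the unified bound within that framework. These are the closest works in method, and the step count in Section 4.1 does not cover their derivations. Our argument needs neither a general framework nor convex conjugates, because one explicit line already gives the exact bound.

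## 6 Concluding Remarks

We derived the unified risk bound from one line and two conditionings.

**The role of the curve.** At a fixed positive baseline, one linear privacy guarantee yields the whole $f$-DP bound. The curve matters because it supplies the best line for each baseline.

**The role of the neighbourhood relation.** The proof only needs the datasets $\bar S\cup\{z\}$ to have a common neighbour. It applies unchanged to any relation with this property.

## References

- B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- X. Che, D. Xu, and S. Yuan. Memorization is not extraction: Tight differential-privacy bounds and audit blind spots. arXiv:2608.27782, 2026.
- A. Cohen and K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 117(15), 2020.
- J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS Series B*, 2022.
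- J. Hayes, S. Mahloujifar, and B. Balle. Bounding training data reconstruction in DP-SGD. arXiv:2302.07225, 2023.
- G. Kaissis, J. Hayes, A. Ziller, and D. Rueckert. Bounding data reconstruction attacks with the hypothesis testing interpretation of differential privacy. arXiv:2307.03928, 2023.
- B. Kulynych and S. Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.
- B. Kulynych, J. F. Gomez, G. Kaissis, J. Hayes, B. Balle, F. P. Calmon, and J. L. Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. *NeurIPS*, 2025. arXiv:2507.06969.
- J. Margaryan and N. Gupta. Ball differential privacy: How to mitigate data reconstruction with less noise. arXiv:2607.04209, 2026.
- Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5), 2010.
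- M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, and A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.

## A Omitted Proofs

### A.1 Main Results

**Proof of Theorem 3.1.** Write $b=\mathsf{base}$.

*The line.* Set

$$\lambda\triangleq\inf_{0\le t<b}\frac{f(t)-f(b)}{b-t}\ \ge0,\qquad \delta\triangleq1-f(b)-\lambda b.$$

Then

$$1-f(\alpha)\le\delta+\lambda\alpha\qquad\text{for all }\alpha\in[0,1].\tag{2}$$

For $\alpha\le b$, this is the definition of $\lambda$. For $\alpha>b$, convexity makes $\frac{f(b)-f(\alpha)}{\alpha-b}$ at most every ratio in the infimum, and hence at most $\lambda$. If $b=0$, read $\lambda=\infty$ and $\infty\cdot0=0$. Then (2) is immediate, and the rest of the proof is unchanged.

*The decoy.* Let $S^\circ$ be a common neighbour of all the datasets $\bar S\cup\{z\}$. Take $\bar S$ for add-remove, and $\bar S$ plus any fixed record for replace-one. Draw $y^\circ\sim\mathcal A(M(S^\circ))$ independently of $z$. Then

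$$\mathsf{succ}=\mathbb E\,q(z,y)\ \le\ \delta+\lambda\,\mathbb E\,q(z,y^\circ)\ \le\ \delta+\lambda b=1-f(b).\tag{3}$$

For the first inequality, condition on $z$. The two expectations become the TPR and FPR of the test $\theta\mapsto\mathbb E_{\mathcal A}\,q(z,\mathcal A(\theta))$ of $S^\circ$ against $\bar S\cup\{z\}$, so (1) and (2) apply.

For the second, condition on $y^\circ$. The target still has law $P$, and any fixed guess has expected score at most $b$. ∎

**Proof of Theorem 3.2.** For a test $\phi$, apply TV privacy to the event $\{\phi>t\}$ and integrate over $t\in[0,1]$. This gives $\mathrm{TPR}\le\eta+\mathrm{FPR}$. The two inequalities in (3) therefore hold with $\delta=\eta$ and $\lambda=1$. ∎

### A.2 Additional Results

Nothing below is needed for the main theorem.

**Proof of Proposition 3.1.** Since $b>0$, the slope $\lambda$ is finite. Let $B(v)=\mathbb E_{z\sim P}\,q(z,v)$. The slack in (3) is

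$$1-f(b)-\mathsf{succ}=\mathbb E_z[\delta+\lambda\alpha_z-s_z]+\lambda\,\mathbb E_{y^\circ}[b-B(y^\circ)].$$

Both integrands are non-negative, so the slack vanishes exactly under conditions 1 and 2.

If $f$ is strictly convex, (2) is strict for $\alpha\ne b$. As $s_z\le1-f(\alpha_z)$, condition 1 forces $\alpha_z=b$ and $s_z=1-f(b)$ almost surely. Conversely, these identities give $\mathsf{succ}=\mathbb E\,s_z=1-f(b)$. ∎

**Proof of Proposition 3.2.** Let $\mathbb D=\Theta=\{1,2\}$ and $\bar S=\emptyset$, with $P$ uniform and $a(z)=z$. The mechanism outputs $1$ with probability $3/4$ on the dataset $\{1\}$, with probability $0$ on $\{2\}$, and with probability $1/4$ on every other dataset. The baseline is $1/2$, and the identity attack has success $\frac12(\frac34+1)=\frac78$.

A test with $u=\phi(1)$ and $v=\phi(2)$ has respective means

$$m_1=\frac{3u+v}4,\qquad m_2=v,\qquad m_0=\frac{u+3v}4.$$

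Pairs with identical output laws have $\mathrm{TPR}=\mathrm{FPR}$, and the datasets $\{1\}$ and $\{2\}$ are not add-remove neighbours. The remaining cases are:

- If $m_0\le\frac12$, then $m_1=\frac23u+\frac13m_0\le\frac56$ and $m_2\le\frac23$.
- If $m_1\le\frac12$, then $m_0=\frac23v+\frac13m_1\le\frac56$.
- If $m_2\le\frac12$, then $m_0\le\frac58$.

This proves the first claim.

Now let $f_*(\alpha)$ be the least value of $1-\mathrm{TPR}$ over all neighbouring pairs and all tests with $\mathrm{FPR}\le\alpha$. It is a minimum of finitely many trade-off curves, so it is continuous, non-increasing, and at most $1-\alpha$. The mechanism satisfies (1) with $f_*$, yet $1-f_*(\frac12)\le\frac56<\frac78$. ∎

**Proof of Proposition 4.1.** Put $b=1/k$ and $s=1-f(b)\ge b$. Let $\mathbb D=\{0,\dots,k\}$ and $\bar S=\{0\}$, and let $P$ be uniform on $\Theta=\{1,\dots,k\}$. On $\bar S\cup\{z\}$ with $z\ge1$, the mechanism outputs $z$ with probability $s$, and otherwise a uniform element of $\Theta\setminus\{z\}$. On every other dataset its output is uniform on $\Theta$.

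The $k$ special datasets have equal size, so no two are add-remove neighbours. It therefore suffices to compare the uniform law with the law on $\bar S\cup\{z\}$, in both orders. Let a test take the value $u$ at $z$ and have average $v$ elsewhere. Its means under these two laws form the point

$$u\,(b,s)+v\,(1-b,1-s).$$

We need this point to lie in the convex set

$$R=\{(x,x')\in[0,1]^2: x'\le1-f(x),\ x\le1-f(x')\}.$$

It suffices to check the four corners $u,v\in\{0,1\}$. Because $x\le1-f(x)$ for all $x$, the corners $(0,0)$ and $(1,1)$ lie in $R$, and at the other two only the constraint on the larger coordinate matters. At $(b,s)$, that constraint is $s\le1-f(b)$, which holds by the choice of $s$. At $(1-b,1-s)$, it is $f(f(b))\le b$, which follows from symmetry. Hence the mechanism is $f$-DP.

Guessing the output identifies $z$ with probability $s$, and the best fixed guess succeeds with probability $b$. This is SRR with the zero-one loss and $\gamma=0$. It is SAI with $a(z)=\max\{z,1\}$. It is SPSO with the predicates $\mathbf 1[\,\cdot=j\,]$ for $1\le j\le k$ and weight $w=1/k$. ∎
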